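# Sequence Generation from Binary Regression without Compounding Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study error compounding in sequence generation as a question about learning reductions. Next-token prediction turns the task of modelling $L$ bits into binary regression, but can magnify the average regression regret by a factor of order $L$. We show that this factor can be removed in polynomial time. For every $\gamma>0$, we construct a reduction with $O(L^{2+\gamma})$ regressor calls whose squared total variation error is at most a constant times the average regret. The constant is independent of $L$, and nothing is assumed about the data or the location of the regressor's mistakes. The same bound holds in squared Hellinger distance, up to an arbitrarily small additive term. The construction trains on samples from its own earlier stages, and we prove that feedback from earlier stages is necessary: with $R$ rounds of training, every reduction loses a factor of at least $\lfloor L^{1/R}\rfloor$, however much computation it uses.

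## 1 Introduction

Generative models of text, programs and action sequences are trained by solving many small prediction problems. Training controls the *average* error on these problems, whereas a generated sequence depends on all of them at once. The resulting accumulation of errors has long been studied in structured prediction and imitation learning (Kääriäinen, 2006; Ross et al., 2011). It has also motivated heuristics that expose a model to its own outputs (Bengio et al., 2015; Lamb et al., 2016).

Learning reductions make the issue precise through the *multiplier*: the worst-case ratio of the final error to the average regret on the induced binary problems. For $k$ outcomes, the conditional probability tree takes $O(\log k)$ time and has a multiplier bound of $O(\log^2k)$ (Beygelzimer et al., 2009a). Output codes achieve a constant multiplier in $\Omega(k)$ time (Langford and Beygelzimer, 2005). Langford (2010) asked for a constant multiplier in logarithmic time. These works measure the squared error of individual probabilities. For sequences, $k=2^L$ and all probabilities may be exponentially small, so even predicting zero everywhere scores well. We therefore study the question for statistical distances:

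*Is there a reduction from sequence generation to binary regression that runs in time polynomial in $L$ and has a total variation multiplier independent of $L$?*

Existing positive results use further assumptions. Foster et al. (2024) obtain length-free statistical rates when a model class of bounded complexity contains the truth. Without realizability, Rohatgi et al. (2025a) prove a linear barrier for next-token objectives. Backtracking samplers avoid compounding when a value function has controlled multiplicative errors (Rohatgi et al., 2025b), which small average regret does not imply. Boosting methods either require a weak generator of entire sequences (Tolstikhin et al., 2017) or return a product of density ratios with no polynomial-time sampling guarantee (Cranko and Nock, 2019). To our knowledge, the best multiplier previously available in polynomial time is the factor of order $L$ given by the chain rule.

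We answer the question affirmatively. Our results are as follows.

- *A constant multiplier:* We give a polynomial-time reduction with length-free guarantees in total variation and Hellinger distance (Theorem 4.2). The probabilities of its outputs can also be approximated efficiently (Proposition 4.3).
- *Necessity of feedback:* Every $R$-round reduction has multiplier at least $\lfloor L^{1/R}\rfloor$ (Theorem 5.1). In particular, next-token prediction with logarithmic loss is optimal up to a constant among one-round reductions.

## 2 Settings

A context $x$ is drawn from an arbitrary distribution, and a string $y\in\{0,1\}^L$ is drawn from $p_x$. Larger alphabets can be encoded in binary. We write $\mathrm{TV}(P,Q)=\frac12\sum|P-Q|$ and $\mathrm H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Arithmetic operations and biased coin flips have unit cost.

**Reductions.** A *regressor* is a function $B(x,q)\in[0,1]$, where $q$ ranges over a countable set of *questions*.

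**Definition 2.1.** An *$R$-round reduction* assigns each question a round in $\{1,\dots,R\}$. It consists of two randomized algorithms, which access $x$ only through calls to $B(x,\cdot)$.

- The *encoder* receives $y$ and outputs finitely many examples. Each has a question, a target in $[0,1]$ and a nonnegative weight, and the expected total weight is finite. The examples of round $i$ depend on $B$ only through questions of earlier rounds.
- The *sampler* outputs a string. We denote its law by $\hat p_x$.

Thus $B$ can be trained one round at a time by any regression method. A fractional target can be replaced by a coin flip with that mean.

For $y\sim p_x$, let $M_x(q)$ be the expected weight placed on $q$, and let $m_x(q)$ be the weighted mean of its targets. Define

$$
W_x=\sum_qM_x(q),\qquad A_x=\sum_qM_x(q)\big(B(x,q)-m_x(q)\big)^2,\qquad \mathrm{reg}(B)=\frac{\mathbb E_xA_x}{\mathbb E_xW_x},
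$$

with $0/0=0$. This is the excess squared loss of $B$ on the pooled training examples. The same importance-weighted average is used by Beygelzimer et al. (2009b). It can be small even when some rounds are answered entirely wrongly.

Replacing the square by the binary relative entropy $\mathrm{kl}(m_x(q)\,\|\,B(x,q))$ defines $\mathrm{reg}_{\log}(B)$. By Pinsker's inequality, $\mathrm{reg}\le\mathrm{reg}_{\log}/2$, so our upper bounds apply to both losses.

**Next-token prediction.** The standard reduction has one round. Its questions are the $L$ proper prefixes of $y$, each with unit weight and the next bit as target. The chain rule and Pinsker's inequality give

$$
\mathbb E_x\mathrm{TV}^2(p_x,\hat p_x)\le\tfrac L2\,\mathrm{reg}_{\log}(B).\tag{1}
$$

## 3 Density-Ratio Cascades

We fix $x$ and $B$, and drop $x$ from the notation.

**Populations and kernels.** A *population* is an unnormalized reweighting $\mu(y)=\omega_\mu(y)p(y)$, where the encoder can compute $\omega_\mu(y)>0$. Its total mass is $|\mu|$. A *window* $I$ is an interval of positions. We write $u$ for the bits before $I$ and $z$ for the bits in $I$, with marginals $\mu(u)$ and $\mu(u,z)$. A *kernel* on $I$ is a conditional distribution $K(z\mid u)$. Its error on $\mu$ is

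$$
d(\mu,K)=\frac12\sum_{u,z}\big|\mu(u,z)-\mu(u)K(z\mid u)\big|.
$$

Our reduction uses three kinds of regression task. Each task occupies its own round $i$ and has a *scale* $\kappa>0$.

**Definition 3.1.**

- A *bit task* for a one-bit window and a population $\mu$ emits question $(i,u)$ with target $z$ and weight $\kappa\omega_\mu(y)$. It yields the kernel $K(1\mid u)=B(i,u)$.
- A *mass task* for populations $\rho\le\mu$ emits question $(i)$ with target $\omega_\rho(y)/\omega_\mu(y)$ and weight $\kappa\omega_\mu(y)$. Its answer estimates $|\rho|/|\mu|$.
- A *comparison task* for a population $\rho$ and a kernel $G$ draws $z'\sim G(\cdot\mid u)$. It emits $(i,u,z)$ with target $1$ and $(i,u,z')$ with target $0$, each with weight $\kappa\omega_\rho(y)/2$.

The *error* of a task is its contribution to $A$ divided by $\kappa$.

In a comparison task, put $\nu(u,z)=\rho(u)G(z\mid u)$ and $\beta(u,z)=B(i,u,z)$. The mean target and the error are

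$$
m=\frac{\rho}{\rho+\nu},\qquad e=\frac12\sum_{u,z}(\rho+\nu)(\beta-m)^2.
$$

This is the usual estimation of a density ratio by classification (Gutmann and Hyvärinen, 2012; Menon and Ong, 2016). We apply the answer to both the data and the model. Let

$$
f=(1-\beta)\,\mathbf 1\{\tfrac14\le\beta\le\tfrac34\},\qquad g=\beta\,\mathbf 1\{\tfrac14\le\beta\le\tfrac34\}.
$$

**Definition 3.2.** The *residual population* is $(1-f)\rho$. Given another kernel $K'$, the *cascade* $G\triangleright K'$ draws $z\sim G(\cdot\mid u)$ and returns it with probability $g(u,z)$. Otherwise it defers to $K'(\cdot\mid u)$. Longer cascades are bracketed from the right.

**Lemma 3.3.** For a comparison task with error $e$,

$$
d(\rho,G\triangleright K')\le2\sqrt{|\rho|e}+d\big((1-f)\rho,K'\big),\tag{2}
$$

$$
|f\rho|\ge\tfrac14|\rho|-2d(\rho,G)-32e.\tag{3}
$$

The error of $G$ does not appear in (2). With an accurate comparison, a poor proposal only leaves more residual mass for later stages. Inequality (3) says that a moderately good proposal removes a constant fraction of that mass.

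> **Boosting and Deferral.** Fitting successive components to uncovered data is the principle of AdaGAN (Tolstikhin et al., 2017). Accepting against a shrinking residual is the principle of greedy rejection sampling (Harsha et al., 2010). Azadi et al. (2019) use a discriminator to reject samples, and Soen et al. (2026) defer between predictors by thresholding a ratio learned from unnormalized reweightings. Our remaining task is to build the proposals from binary regressions whose errors are controlled only on average.

## 4 A Reduction with a Constant Multiplier

**Fitting a window.** Fix an integer $b\ge2$. Pad the strings with zeros so that $L=b^h$ with $h\ge1$. Padding bits are always generated as zero. The full string is the window of level $h$, and each window of level $j\ge1$ splits into $b$ equal windows of level $j-1$. Set

$$
\theta=\frac1{32b},\qquad\eta=\frac{\theta}{72},\qquad\lambda=36b,\qquad v=\lambda^h,\qquad N=\big\lceil19(\lambda/\eta)^h\big\rceil.
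$$

A top-level call of the following procedure shares one attempt counter with all of its recursive calls.

**Procedure $\mathrm{Fit}(I,\mu)$.** Let $j$ be the level of $I$. If $j=0$, perform a bit task at scale $1$ and return its kernel. Otherwise set $\rho_1=\mu$ and repeat the following for $a=1,2,\dots$

1. If the counter equals $N$, leave the loop; we say that the call is *cut*. Otherwise increment the counter and begin attempt $a$.
2. Set $\pi_a=\rho_a+\eta(\mu-\rho_a)$. Call $\mathrm{Fit}(I',\pi_a)$ for each of the $b$ subwindows $I'$. Let $G_a$ be the concatenation of the returned kernels.
3. Perform a comparison task for $(\rho_a,G_a)$ at scale $\lambda^j$. Set $\rho_{a+1}=(1-f_a)\rho_a$.
4. Perform a mass task for $(\rho_{a+1},\mu)$ at scale $\lambda^j$. Leave the loop if its answer is at most $\theta$.

After $n$ attempts, return $G_1\triangleright\cdots\triangleright G_n\triangleright K_0$, where $K_0$ outputs zeros.

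Concatenation adds up the errors of $b$ kernels, and the cascade reduces the total again. The term $\eta(\mu-\rho_a)$ prevents wrong answers from stalling the procedure on populations of negligible weight.

**Proposition 4.1.** There is a constant $C$, depending only on $b$, with the following property. If a top-level call on $\mu$ returns $K$ and contributes $W'$ to $W$ and $A'$ to $A$, then

$$
W'\le C\big(v|\mu|+A'\big),\qquad d(\mu,K)\le\frac{|\mu|}{16}+\frac{CA'}{v}.
$$

> **Interactive Coding.** Checking blocks at increasing scales and repeating failed ones goes back to Schulman (1992). Here the scales grow quickly enough that a level-$j$ check carries a constant fraction of the weight of an error-free call at that level. Repeated work can then be charged to the mistakes that caused it, with no loss in the number of levels.

**The full reduction.** Given $\varepsilon\in(0,\frac12]$, let $J=6\lceil\log_2(4L^2/\varepsilon)\rceil$ and $\rho_1=p$. For $a=1,\dots,J$:

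1. Obtain $G_a$ from a top-level call of Fit on $\rho_a$, with a fresh counter.
2. Perform a comparison task for $(\rho_a,G_a)$ at scale $v$, and set $\rho_{a+1}=(1-f_a)\rho_a$.

Finally, perform all $L$ bit tasks on $\rho_{J+1}$ at scale $v/L$, and concatenate their kernels into $F$. The sampler runs

$$
\hat p=G_1\triangleright\cdots\triangleright G_J\triangleright F.
$$

The sequence of tasks depends only on the answers to mass tasks. Those questions do not involve $y$, so the sampler can reconstruct the sequence. Every task uses only earlier answers, as Definition 2.1 requires.

**Theorem 4.2.** For every $\gamma>0$ there are constants $b$ and $C_\gamma$ such that the following holds for all $L$ and $\varepsilon\in(0,\frac12]$. The reduction runs in time polynomial in $L$ and $\log(1/\varepsilon)$. Its numbers of rounds, examples and calls to $B$ are $O_\gamma(L^{2+\gamma}\log(1/\varepsilon))$. For every data distribution and every regressor $B$,

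$$
\mathbb E_x\mathrm{TV}^2(p_x,\hat p_x)\le C_\gamma\,\mathrm{reg}(B),\qquad
\mathbb E_x\mathrm H^2(p_x,\hat p_x)\le C_\gamma\,\mathrm{reg}(B)+\varepsilon.
$$

The first bound has no additive term and already holds with $\varepsilon=1/2$. The second implies that the sampler leaves the support of $p_x$ with probability at most $C_\gamma\mathrm{reg}(B)+\varepsilon$. For example, if all training strings are valid proofs, the rate of invalid outputs is bounded independently of the proof length.

The reduction also provides probability estimates.

**Proposition 4.3.** Given $y$ and $\zeta,\delta\in(0,1)$, one can compute $\hat p_x(y)$ within a factor $1\pm\zeta$, with probability at least $1-\delta$. The time is polynomial in $L$, $1/\zeta$, $\log(1/\delta)$ and $\log(1/\varepsilon)$.

## 5 The Necessity of Feedback

Our encoder repeatedly consults regressors that it has already trained. A bounded number of training rounds cannot achieve the same guarantee.

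**Theorem 5.1.** Let $n=\lfloor L^{1/R}\rfloor$. For every $R$-round reduction, there are a data distribution and a regressor with

$$
\mathrm{reg}(B)\le\frac1{4n},\qquad\mathbb E_x\mathrm{TV}^2(p_x,\hat p_x)\ge\frac14.
$$

The statement also holds with $\mathrm{reg}_{\log}(B)\le(\ln2)/n$ as its first inequality.

A multiplier $C$ therefore requires more than $\log L/\log(C+1)$ rounds. For $R=1$, the theorem matches (1) up to a constant.

> **Exposure Bias.** One-round reductions include autoregression in any order, masked-bit prediction, output codes, and noise-contrastive estimation with fixed noise. Theorem 5.1 places no limit on the sampler's computation. Hence no search, backtracking or remasking procedure that relies only on these regressors can remove the worst-case factor $L$.

## 6 Conclusion

Sequence generation reduces to binary regression in polynomial time with a multiplier independent of the sequence length. Without feedback during training, a linear multiplier is unavoidable. Two quantitative questions remain: whether $O(L)$ regressor calls suffice in total variation, and whether the number of rounds can be reduced to the lower bound $\Omega(\log L)$.

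## Appendix A: Limitations

Our guarantee transfers regret between problems. It does not assert that comparison tasks are statistically or computationally as easy as next-token tasks. It therefore does not conflict with the hardness results of Rohatgi et al. (2025a), which concern competing with a given model class. Our constants are large, and we make no claim of practical efficiency. We use importance weights and polylogarithmic time in $k$, which is more than the $O(\log k)$ budget in Langford's pointwise problem.

## Appendix B: Cascade Properties

### B.1 Helper Lemma

**Lemma B.1.**

1. We have $d(\mu,K)\le|\mu|$. If $\rho\le\pi$, then $d(\rho,K)\le d(\pi,K)+|\pi-\rho|$.
2. On a fixed population, the error of a concatenation is at most the sum of the errors of its kernels.
3. A bit task with error $e$ yields $d(\mu,K)\le\sqrt{|\mu|e}$.

*Proof.* Both measures in the definition of $d(\mu,K)$ have mass $|\mu|$. Their difference is linear in $\mu$, so the triangle inequality gives part 1.

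For part 2, write

$$
\mu(u,z_1,z_2)-\mu(u)K_1K_2=\big[\mu(u,z_1,z_2)-\mu(u,z_1)K_2\big]+\big[\mu(u,z_1)-\mu(u)K_1\big]K_2.
$$

Sum absolute values and use induction on the number of kernels.

For part 3, apply Cauchy–Schwarz to $d(\mu,K)=\sum_u\mu(u)|B(i,u)-\mu(1\mid u)|$. At a padding position, $d(\mu,K)=0$. ∎

### B.2 Proof of Lemma 3.3

We have the identity

$$
f\rho-g\nu=(\rho+\nu)(m-\beta)\,\mathbf 1\{\tfrac14\le\beta\le\tfrac34\}.\tag{4}
$$

Since $\rho+\nu$ has mass $2|\rho|$, Cauchy–Schwarz gives

$$
\sum_{u,z}|f\rho-g\nu|\le2\sqrt{|\rho|e}.\tag{5}
$$

Let $\rho'=(1-f)\rho$, and let $\sigma(u)=1-\sum_zg(u,z)G(z\mid u)$ be the deferral probability. The cascade equals $gG+\sigma K'$. Therefore

$$
\begin{aligned}
\rho(u,z)-\rho(u)(gG+\sigma K')={}&[f\rho-g\nu]+[\rho'(u,z)-\rho'(u)K']\\
&+[\rho'(u)-\rho(u)\sigma(u)]K'.
\end{aligned}
$$

The last bracket equals $\sum_z(g\nu-f\rho)$. By (5), the first and last terms each have $\ell_1$ norm at most $2\sqrt{|\rho|e}$. This proves (2).

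If $\beta\notin[\frac14,\frac34]$, then $|m-\frac12|>\frac18$ or $|\beta-m|>\frac18$. By Markov's inequality, the $\rho$-mass of this event is at most

$$
8\sum(\rho+\nu)\big|m-\tfrac12\big|+64\sum(\rho+\nu)(\beta-m)^2=8d(\rho,G)+128e.
$$

Everywhere else $f\ge1/4$, which proves (3). ∎

## Appendix C: Proof of Proposition 4.1

Index the top-level call and all its recursive calls by $c$. There are finitely many, because at most $N$ attempts begin. Call $c$ has level $j_c$, population $\mu_c$ and output $K_c$. Let $E_c$ be the sum of the errors of its own tasks, excluding those of its recursive calls. Define

$$
S_c=\sum_a|\pi_a|,\qquad\Delta_c=\big(d(\mu_c,K_c)-\theta|\mu_c|\big)_+,
$$

with $S_c=|\mu_c|$ at level zero.

Within a call, let $e_a$ and $s_a$ be the errors of the comparison and mass tasks of attempt $a$, and set $s_0=0$. If $\phi_a$ is the answer to the mass task, then

$$
\big||\rho_{a+1}|-\phi_a|\mu_c|\big|=\sqrt{|\mu_c|s_a}.\tag{6}
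$$

**Step 1: The error of a call.** Set $\xi=1/(128\lambda)$. We claim that every call that is not cut satisfies

$$
\Delta_c\le2\xi S_c+E_c/\xi.\tag{7}
$$

At level zero, this follows from Lemma B.1(3) and the arithmetic–geometric mean inequality. At a higher level, the last attempt $n$ has $\phi_n\le\theta$. Iterate (2), bound the error of $K_0$ by $|\rho_{n+1}|$, and apply (6). This gives

$$
\Delta_c\le\sum_{a\le n}2\sqrt{|\rho_a|e_a}+\sqrt{|\mu_c|s_n}
\le\sum_{a\le n}\Big(\xi|\rho_a|+\frac{e_a}\xi\Big)+\xi|\mu_c|+\frac{s_n}{\xi}.
$$

Since $\rho_a\le\pi_a$ and $\pi_1=\mu_c$, we obtain (7).

**Step 2: The work of a call.** We claim that every call, cut or not, satisfies

$$
S_c\le9|\mu_c|+16\sum_{c'\text{ uncut child of }c}\Delta_{c'}+256bE_c.\tag{8}
$$

This is immediate at level zero and for calls with no attempts. Otherwise, consider an attempt $a$ other than the last. None of its children is cut, since no attempt begins after a cut. Let $X_a$ be the sum of $\Delta_{c'}$ over these $b$ children. Lemma B.1 and $|\pi_a-\rho_a|\le\eta|\mu_c|$ give

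$$
d(\rho_a,G_a)\le\tfrac1{32}|\pi_a|+X_a+\eta|\mu_c|.
$$

Substituting into (3), with $|\rho_a|\ge|\pi_a|-\eta|\mu_c|$, yields

$$
|f_a\rho_a|\ge\tfrac3{16}|\pi_a|-\tfrac94\eta|\mu_c|-2X_a-32e_a.\tag{9}
$$

If $a>1$, then $\phi_{a-1}>\theta$. By (6),

$$
|\pi_a|\ge|\rho_a|\ge\theta|\mu_c|-\sqrt{|\mu_c|s_{a-1}}\ge\frac\theta2|\mu_c|-\frac{s_{a-1}}{2\theta}.
$$

The same bound holds for $a=1$. By the choice of $\eta$ and $\theta$, it implies $\frac94\eta|\mu_c|\le\frac1{16}|\pi_a|+bs_{a-1}$. Hence (9) gives

$$
|\pi_a|\le8|f_a\rho_a|+16X_a+8bs_{a-1}+256e_a.
$$

The masses $|f_a\rho_a|=|\rho_a|-|\rho_{a+1}|$ sum to at most $|\mu_c|$. The last attempt contributes at most $|\mu_c|$ to $S_c$. Summing proves (8).

**Step 3: Summing over levels.** Define

$$
T=\sum_c\lambda^{j_c}S_c,\qquad X=\sum_{c\text{ uncut}}\lambda^{j_c}\Delta_c.
$$

Since $A'=\sum_c\lambda^{j_c}E_c$, inequality (7) gives

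$$
X\le2\xi T+A'/\xi.\tag{10}
$$

Each attempt creates $b$ calls one level lower, all on the population $\pi_a$. Thus

$$
\sum_c\lambda^{j_c}|\mu_c|\le v|\mu|+\frac b\lambda T=v|\mu|+\frac T{36}.
$$

Multiply (8) by $\lambda^{j_c}$, sum over calls, and use (10):

$$
T\le9v|\mu|+\frac T4+16\lambda X+256bA'
\le9v|\mu|+\frac T2+(2048\lambda^2+256b)A'.
$$

With $C_1=4096\lambda^2+512b$, we conclude that

$$
T\le18v|\mu|+C_1A'.\tag{11}
$$

**Step 4: The two bounds.** An attempt's own tasks contribute weight $\lambda^{j_c}(|\rho_a|+|\mu_c|)\le(2/\eta)\lambda^{j_c}|\pi_a|$. A bit task contributes $S_c$. Hence $W'\le2T/\eta$, and (11) gives the first bound.

If the top-level call is not cut, then (10) and (11) give

$$
d(\mu,K)\le\theta|\mu|+\frac Xv\le(\theta+36\xi)|\mu|+\Big(2\xi C_1+\frac1\xi\Big)\frac{A'}v.
$$

Here $\theta+36\xi\le1/16$, as required.

If it is cut, then $N$ attempts began. Since $\pi_a\ge\eta\mu_c$ in every call, each attempt had mass at least $\eta^h|\mu|$. Therefore $T\ge N\eta^h|\mu|\ge19v|\mu|$. By (11), $d(\mu,K)\le|\mu|\le C_1A'/v$. ∎

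## Appendix D: Guarantees for the Full Reduction

### D.1 Proof of Theorem 4.2

Throughout, $C$ denotes constants that depend only on $b$. Fix $x$, and put $\alpha=A/v$ and $r_a=|\rho_a|$. Let $e_a$ be the error of the $a$th outer comparison task, so that $\sum_ae_a\le\alpha$. Let $A_a$ be the contribution of the entire $a$th outer iteration to $A$.

**Residual masses.** Proposition 4.1 and (3) give

$$
r_{a+1}\le\tfrac78r_a+CA_a/v.
$$

Since $r_1=1$ and $(7/8)^6<1/2$,

$$
\sum_{a=1}^{J+1}r_a\le8+C\alpha,\qquad r_{J+1}\le\frac{\varepsilon}{4L^2}+C\alpha.\tag{12}
$$

The outer comparisons and final bit tasks have total weight $v\sum_{a\le J+1}r_a$. Adding the weight bounds of Proposition 4.1 gives

$$
W\le Cv(1+\alpha).\tag{13}
$$

**Total variation.** Iterating (2) and applying Cauchy–Schwarz,

$$
\mathrm{TV}(p,\hat p)\le2\sqrt{(8+C\alpha)\alpha}+d(\rho_{J+1},F).
$$

The final bit tasks have scale $v/L$, so their errors sum to at most $L\alpha$. By Lemma B.1,

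$$
d(\rho_{J+1},F)\le\min\big\{r_{J+1},\;L\sqrt{r_{J+1}\alpha}\big\}.
$$

If $r_{J+1}\le L^{-2}$, this is at most $\sqrt\alpha$. Otherwise (12) implies $r_{J+1}\le C\alpha$. Since also $\mathrm{TV}\le1$, we obtain

$$
\mathrm{TV}^2(p,\hat p)\le C\alpha.\tag{14}
$$

**Hellinger distance.** We prove directly the instance of Hellinger subadditivity that we need (cf. Jayram, 2009). Let $t_a$ be the probability that the sampler reaches $G_a$, and let $t_{J+1}$ be the probability that it reaches $F$. On strings together with one extra deferral symbol, consider the probability vectors

$$
P_a=\Big(\frac{f_a\rho_a}{r_a},\frac{r_{a+1}}{r_a}\Big),\qquad Q_a=\Big(g_aG_a,\frac{t_{a+1}}{t_a}\Big).
$$

We bound their distance using $(\sqrt s-\sqrt t)^2\le(s-t)^2/(s+t)$. Where $\beta\in[\frac14,\frac34]$, we have $f_a\rho_a+g_a\nu_a\ge(\rho_a+\nu_a)/4$. By (4), the string coordinates therefore contribute at most $8e_a/r_a$. The deferral coordinates are both at least $1/4$, and by (5) they differ by at most $2\sqrt{e_a/r_a}$. They also contribute at most $8e_a/r_a$. Hence

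$$
r_a\mathrm H^2(P_a,Q_a)\le16e_a.\tag{15}
$$

For probability vectors $P,Q$ and scalars $r,t\ge0$,

$$
\mathrm H^2(rP,tQ)=(\sqrt r-\sqrt t)^2+\sqrt{rt}\,\mathrm H^2(P,Q).
$$

Telescoping this identity gives, for $1\le\ell\le J+1$,

$$
D_\ell:=\sum_{a<\ell}\mathrm H^2(f_a\rho_a,t_ag_aG_a)+(\sqrt{r_\ell}-\sqrt{t_\ell})^2
=\sum_{a<\ell}\sqrt{r_at_a}\,\mathrm H^2(P_a,Q_a).
$$

Now $p=\sum_{a<\ell}f_a\rho_a+\rho_\ell$, while $\hat p$ equals $\sum_{a<\ell}t_ag_aG_a$ plus a measure of mass $t_\ell$. The function $\mathrm H^2$ is jointly convex and homogeneous, hence subadditive. It follows that

$$
\mathrm H^2(p,\hat p)\le D_\ell+2\sqrt{r_\ell t_\ell}.
$$

Choose the first $\ell$ with $t_\ell>4r_\ell$, or $\ell=J+1$ if there is none. By (15), $D_\ell\le32\alpha$. In the first case,

$$
2\sqrt{r_\ell t_\ell}\le t_\ell\le4(\sqrt{t_\ell}-\sqrt{r_\ell})^2\le4D_\ell.
$$

In the second case, $2\sqrt{r_\ell t_\ell}\le4r_{J+1}$. Together with (12), this proves

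$$
\mathrm H^2(p,\hat p)\le160\alpha+4r_{J+1}\le C\alpha+\varepsilon.\tag{16}
$$

**Averaging over contexts.** Let $\bar\alpha=\mathbb E_x\alpha$. By (13),

$$
\mathrm{reg}(B)\ge\frac{\bar\alpha}{C(1+\bar\alpha)}\ge\frac{\min\{1,\bar\alpha\}}{2C}.
$$

If $\bar\alpha\le1$, average (14) and (16). Otherwise use $\mathrm{TV}^2\le1$ and $\mathrm H^2\le2$. Both claimed bounds follow.

**Complexity.** There are at most $n_0=J((b+2)N+1)+L$ tasks. One run of a kernel uses each task that built it at most once. The sampler therefore makes $O(n_0)$ calls to $B$.

The encoder evaluates each task on $y$ and runs one proposal per comparison task. Any task belongs to at most $h+1$ such proposals, so the encoder makes $O(hn_0)$ calls. Since $\lambda/\eta\le2^{17}b^2$,

$$
N=O\big(L^{2+17/\log_2b}\big).
$$

Choose $b$ with $17/\log_2b\le\gamma/2$, and absorb the logarithmic factors in $L$. Padding increases $L$ by a factor of at most $b$. ∎

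### D.2 Proof of Proposition 4.3

Concatenation multiplies probabilities, and a cascade has probability $gG+\sigma(u)K'$. These rules express $\hat p(y)$ as a polynomial in the deferral probabilities at prefixes of $y$, with one variable per comparison task. The polynomial is multilinear with nonnegative coefficients. The same rules evaluate it using $O(n_0)$ operations and calls to $B$.

Each $\sigma(u)$ is the mean of $1-g(u,z')\in[\frac14,1]$ for $z'\sim G(\cdot\mid u)$. By Hoeffding's inequality and a union bound, $O(n_0^2\zeta^{-2}\log(2n_0/\delta))$ runs per task estimate all of them within a factor $1\pm\zeta/(2n_0)$, with probability at least $1-\delta$. The polynomial has degree at most $n_0$, so its value is then correct within a factor $1\pm\zeta$. ∎

## Appendix E: Proof of Theorem 5.1

For a prefix $w$, let $p_w$ be the uniform distribution on its completions. Let $Y$ be uniform on $\{0,1\}^L$. We construct nested intervals of depths

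$$
[d_i,\;d_i+n^{R-i}],\qquad i=0,\dots,R,
$$

starting from $d_0=0$. Write $w_i=Y_{\le d_i}$. The depth $d_i$ will be determined by $w_{i-1}$, and the answers $B_i$ in round $i$ by $w_i$.

**Choosing the answers in round $i$.** Condition on $w_{i-1}$. The earlier answers are then fixed, so the encoder's round-$i$ output is a fixed randomized function of its input. For an extension $w$ of $w_{i-1}$, let $M_w(q)$ and $m_w(q)$ be the expected weights and mean targets in this round under $p_w$. Set $m_w(q)=0$ when $M_w(q)=0$, and define

$$
W_i(w)=\sum_qM_w(q),\qquad\Phi(w)=\sum_qM_w(q)\,m_w(q)\big(1-m_w(q)\big).
$$

Then $0\le\Phi(w)\le W_i(w)/4$.

As bits of $Y$ are revealed, $M_w(q)$ and $M_w(q)m_w(q)$ are martingales. Expanding the square shows that, for a uniformly random extension $w'$ of $w$ of a given length,

$$
\mathbb E\sum_qM_{w'}(q)\big(m_{w'}(q)-m_w(q)\big)^2=\Phi(w)-\mathbb E\,\Phi(w').\tag{17}
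$$

Divide the current interval into $n$ equal parts. The expected decreases of $\Phi$ across them sum to at most $W_i(w_{i-1})/4$. Choose a part whose expected decrease is at most $W_i(w_{i-1})/(4n)$. Let $d_i$ be its left endpoint, and set $B_i=m_{w_i}$.

**The hard instance.** Let $\tau=d_R+1$, which is a stopping time. Take the context $x=Y_{\le\tau}$, with conditional distribution $p_x$ uniform on its completions. Let $B(x,\cdot)$ consist of $B_1,\dots,B_R$. These answers are determined by $w_R$, so they do not depend on the last bit of $x$.

**Its regret is small.** For extensions $w$ of $w_i$, put

$$
A_i(w)=\sum_qM_w(q)\big(B_i(q)-m_w(q)\big)^2.
$$

The map $(M,S)\mapsto(MB_i(q)-S)^2/M$ is convex. Hence $A_i(Y_{\le d})$ is a submartingale from depth $d_i$ onward. Since $d_i\le\tau\le d_i+n^{R-i}$, optional stopping and (17) give

$$
\mathbb EA_i(x)\le\mathbb EA_i\big(Y_{\le d_i+n^{R-i}}\big)\le\frac{\mathbb EW_i(w_{i-1})}{4n}=\frac{\mathbb EW_i(x)}{4n}.
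$$

Summing over rounds proves $\mathrm{reg}(B)\le1/(4n)$.

**Its generation error is large.** Given $w_R$, the contexts $w_R0$ and $w_R1$ are equally likely. Their conditional distributions have disjoint supports, but the sampler has the same law for both. The two total variation errors therefore sum to at least $1$, and their mean square is at least $1/4$.

For logarithmic loss, replace $m(1-m)$ in $\Phi$ by the binary entropy, which is at most $\ln2$. Identity (17) then holds with $\mathrm{kl}(m_{w'}(q)\,\|\,m_w(q))$ in place of the square. The map $(M,S)\mapsto M\,\mathrm{kl}(S/M\,\|\,B_i(q))$ is also convex, so the rest of the proof is unchanged. ∎
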